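\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathcal C}
\def\K{\mathcal K}
\def\NN{\mathcal N}
\def\txi{\tilde\xi}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title[Universal stability of processor-sharing networks]{Universal stability of processor-sharing networks with state-dependent $0$-homogeneous service rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider processor-sharing networks whose service rates are $0$-homogeneous functions of the queue lengths, with values in a fixed convex capacity set. An allocation is universally stable if the network is positive recurrent for every finite-state Markovian session traffic whose load is strictly within capacity.

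We first classify the universally stable allocations whose per-customer rates are positive and locally Lipschitz up to the boundary of the orthant. In any dimension there are exactly three kinds: work-conserving allocations of a single resource, efficient allocations with constant ratios of per-customer rates, and proportional fairness. Any other such allocation is transient for some subcritical traffic.

We then allow discontinuities at the boundary, assuming that the rates are locally Lipschitz in the interior and starve no class. Unless the capacity set is a simplex, universal stability forces the allocation to be proportional to the exponential of a gradient. It follows that on any given wired network the unweighted $\alpha$-fair allocation, $0<\alpha<\infty$, is universally stable if and only if it coincides there with proportional fairness.
\end{abstract}

\maketitle

\section{Introduction}

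Consider $N$ processor-sharing queues, or classes, whose service rates $\phi(x)=(\phi_1(x),\dots,\phi_N(x))$ depend only on the direction of the vector $x$ of queue lengths and lie in a convex capacity set $\C$. This is the usual flow-level model of a data network, where $\phi$ is typically an $\alpha$-fair allocation \cite{mw}.

If arrivals are Poisson and each customer brings one exponential job, the queue lengths form a birth-and-death process. Jonckheere and Shneer \cite{js} studied the stability of these processes for general $0$-homogeneous rates. Their conditions become explicit when the drift is a gradient, and they stress that for discontinuous drifts the fluid dynamics depend on the statistical assumptions. These assumptions are rarely known in practice. A user generates a session of several jobs, in different classes and with dependent sizes \cite{bp}, and the designer controls little more than the load. We ask which allocations are \emph{universally stable}, that is, stable for every session traffic whose load is strictly within capacity.

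Positive results have been obtained with Lyapunov functions. For single exponential jobs, all weighted $\alpha$-fair allocations are stable under the load condition \cite{bm}. For single jobs with more general sizes, see \cite{br} for max-min fairness and \cite{pa} for the $\alpha$-fair fluid model. Massouli\'e \cite{ma} proved that proportional fairness is stable under any Markovian routing, so it is universally stable.

A second approach asks that the whole stationary distribution depend only on the load. Bonald and Prouti\`ere \cite{bp} showed that this is equivalent to a balance property, which says that $\log\phi$ is a discrete gradient. Walton \cite{wa} proved, under a regularity assumption, that balanced allocations with maximal stability region converge to proportional fairness. These are the closest results to ours. They rest on a product form, which stability alone does not provide.

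Finally, subcritical instability is known for particular policies on particular networks, such as priorities \cite{lk,rs} and MaxWeight \cite{bdw}. Such examples do not decide whether a given allocation on a given capacity set is safe.

We obtain three results. First, for every $N\ge2$ and every capacity set, we determine all universally stable allocations whose per-customer rates are positive and locally Lipschitz up to the boundary. Besides the single-resource case and proportional fairness there is exactly one more family. No monotonicity or optimality of $\phi$ is assumed. Second, for non-starving allocations that are locally Lipschitz only in the interior, on a capacity set other than a simplex, we prove that a gradient condition remains necessary. Third, we deduce exact criteria for weighted $\alpha$-fairness on smooth capacity sets with positive normals, and for unweighted $\alpha$-fairness with $\alpha<\infty$ on every wired network.

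The instability comes from synchronization, as in populations of coupled oscillators \cite{ku}. When a group of customers drives $x$ around a loop, the delays between them are multiplied by a factor whose mean logarithm is a line integral of $\log\phi$. If this integral is negative, the group can keep itself synchronized and recruit new arrivals. The resulting oscillation wastes capacity.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:reg} contains the classification, and Section~\ref{sec:disc} treats discontinuities at the boundary. Fair allocations are discussed in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\section{The model}\label{sec:model}

Fix $N\ge 2$. We write $e_i$ for the unit vectors, $\mathbf 1=\sum_ie_i$, $|x|=\sum_i|x_i|$ and $\Delta=\{x\in\R_+^N:|x|=1\}$. Products, powers, exponentials and logarithms of vectors are taken coordinate by coordinate.

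The capacity set $\C\subset\R^N_+$ is compact and convex, contains a positive vector, and contains $\gamma'$ whenever $0\le\gamma'\le\gamma\in\C$. Let $\NN$ be the compact set of $n\in\R_+^N$ with $\max_{\C}\langle n,\cdot\rangle=1$. For $\gamma\ge0$ put
$$\|\gamma\|=\min\{t\ge0:\gamma\in t\C\}=\max_{n\in\NN}\langle n,\gamma\rangle .$$
We call $\C$ a \emph{simplex} if $\C=\{\gamma\ge0:\langle n,\gamma\rangle\le1\}$ for some $n$.

An \emph{allocation} is a $0$-homogeneous map $\phi:\R_+^N\setminus\{0\}\to\C$ with $\phi_i(x)>0$ exactly when $x_i>0$. Each class-$i$ customer is served at the speed $\sigma_i(x)=\phi_i(x)/x_i$. The allocation is \emph{regular} if every $\sigma_i$ extends to a positive locally Lipschitz function on $\R_+^N\setminus\{0\}$. It is \emph{proportionally fair} if $\phi(x)$ maximizes $\sum_{i:x_i>0}x_i\log\gamma_i$ over $\gamma\in\C$ for all $x$.

A \emph{traffic} is given by a finite set of stages $r$, each with a class $i(r)$, an arrival rate $\lambda_r\ge0$ and a mean size $1/\mu_r$, and by a substochastic routing matrix $P$ of spectral radius less than $1$. We assume that $\Lambda=(I-P^\top)^{-1}\lambda$ is positive. The numbers of customers in the stages form an irreducible Markov process $Z$ with bounded rates
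\begin{gather*}
q(z,z+e_r)=\lambda_r,\qquad q(z,z-e_r+e_{r'})=\mu_rz_r\sigma_{i(r)}(x)P_{rr'},\\
q(z,z-e_r)=\mu_rz_r\sigma_{i(r)}(x)\Big(1-\sum_{r'}P_{rr'}\Big),
\end{gather*}
where $x_i=\sum_{i(r)=i}z_r$. The process of class totals is denoted by $X$. With one stage per class and $P=0$, it is a birth-and-death process as in \cite{js}.

The load is $\rho_i=\sum_{i(r)=i}\Lambda_r/\mu_r$, and the traffic is \emph{subcritical} if $\|\rho\|<1$. The allocation is \emph{universally stable} if $Z$ is positive recurrent for every subcritical traffic. In this definition $N$, $\C$ and $\phi$ are fixed, and only the traffic varies.

\section{Regular allocations}\label{sec:reg}

\subsection{Stability conditions}

\begin{theorem}\label{thm:main}
A regular allocation is universally stable if and only if it is of one of the following types.
\begin{itemize}
\item[(a)] $\C$ is a simplex and $\|\phi(x)\|=1$ for all $x$.
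\item[(b)] $\phi(x)=wx/\|wx\|$ for some positive vector $w$.
\item[(c)] $\phi$ is proportionally fair.
\end{itemize}
For every other regular allocation, some subcritical traffic makes $Z$ transient.
\end{theorem}

\begin{proof}[Proof of sufficiency]
In case (a), weight class-$i$ work by $n_i$. The expected remaining work of the customers present has drift $\|\rho\|-1<0$ outside the origin, and Foster's criterion applies.

In case (b), put $y_r=\mu_rw_{i(r)}z_r$. Away from the origin the rates are continuous, so the fluid limits solve
$$\dot z=\lambda-(I-P^\top)y/\|wx\|.$$
Let $\Lambda'=(I-P^\top)^{-1}(\lambda+\epsilon\mathbf 1)$, with $\epsilon>0$ so small that the corresponding load $\rho'$ lies in $\C$. Set $V=\max_ry_r/\Lambda'_r$. Then $wx\le V\rho'$, so $\|wx\|\le V$. At a stage $r$ attaining the maximum,
$$\dot z_r\le\lambda_r-(\lambda_r+\epsilon)V/\|wx\|\le-\epsilon .$$
Thus all fluid limits started from $|z|=1$ vanish after a common finite time. This implies positive recurrence \cite{da,ro}.

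In case (c), the rates $z_r\sigma_{i(r)}(x)$ are proportionally fair for the set of stage rates whose class totals lie in $\C$. By \cite[Theorem 1]{ma}, proportional fairness with Markovian routing on a convex nonincreasing capacity set is ergodic when the load is in the interior of that set.
\end{proof}

The rest of this section proves the last assertion of the theorem.

\subsection{Contracting loops}\label{sec:loops}

Put $f=\sigma/\sigma_1$ and $g=1/\sigma_1$. Then $f_1=1$, $f$ is $0$-homogeneous and $g$ is $1$-homogeneous. Unless we say otherwise, time means the \emph{virtual time} $s=\int\sigma_1(X)\,dt$. Per unit of virtual time, a class-$i$ customer receives $f_i(X)$ units of work and $g(X)$ units of real time elapse.

Let $\K=\{x\in\R^N_+:1/2\le|x|\le2\}$. An \emph{environment} is a measurable map $\xi:\R\to\K$. A \emph{route} is a finite sequence of jobs $(i_1,b_1),\dots,(i_k,b_k)$, given by their classes and their sizes $b_l\ge0$. A customer who starts the route at time $s_0$ in the environment $\xi$ ends its jobs at the times $s_l$ defined by
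$$\int_{s_{l-1}}^{s_l}f_{i_l}(\xi(s))\,ds=b_l .$$
The \emph{passage map} of the route is $h:s_0\mapsto s_k$. By induction on $l$, each $s_l$ is an increasing bi-Lipschitz function of $s_0$. Also, replacing $(\xi,b)$ by $(\xi',b')$ changes $s_l$ for given $s_0$, or $s_0$ for given $s_l$, by at most
\begin{equation}\label{eq:lip}
K\Big(\int|\xi-\xi'|+|b-b'|\Big).
\end{equation}
Here the integral is over any interval containing both passages, and $K$ depends only on $f$, $\K$ and $k$. If $\xi$ is continuous, then
\begin{equation}\label{eq:der}
h'(s_0)=\prod_{l=1}^k\frac{f_{i_l}(\xi(s_{l-1}))}{f_{i_l}(\xi(s_l))}.
\end{equation}

Suppose that a stream of \emph{transit} customers arrives at unit rate in real time and follows a route $\pi_0$. In the environment $\xi$ its class totals are
$$Y[\xi](s)=\sum_le_{i_l}\int_{r_l(s)}^{r_{l-1}(s)}g(\xi(r))\,dr,$$
where $r_l(s)$ is the value of $s_0$ for which $s_l=s$. The function $Y[\xi]$ is bounded and Lipschitz, uniformly in $\xi$. Let $H\ge1$ bound the duration of $\pi_0$. By \eqref{eq:lip}, for all small $\eps\ge0$ we have $\eps|Y|\le1/2$ and
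\begin{equation}\label{eq:Y}
\eps\,|Y[\xi](s)-Y[\xi'](s)|\le\frac1{2H}\int_{s-H}^s|\xi-\xi'| .
\end{equation}
We only use such $\eps$. For a Lipschitz path $x:\R\to\Delta$, the contraction principle gives a unique environment with
$$\xi=x+\eps Y[\xi].$$
We say that $x$ \emph{generates} $\xi$. This environment is Lipschitz and has every period that $x$ has.

The transit stream forgets its past. If a bounded function $D\ge0$ satisfies $D(s)\le\epsilon+\frac1{2H}\int_{s-H}^sD$ on an interval starting at $a$, then on that interval
\begin{equation}\label{eq:forget}
D(s)\le2\epsilon+2^{-\lfloor(s-a)/H\rfloor}\frac1H\int_{a-H}^aD .
\end{equation}
Indeed, its suprema $D_k$ after time $a+kH$ satisfy $D_0\le\epsilon+\frac1{2H}\int_{a-H}^aD+D_0/2$ and $D_{k+1}\le\epsilon+D_k/2$.

A \emph{contracting loop} consists of a route $\pi_0$, a number $\eps\ge0$ and a periodic piecewise linear path $x_*$ in $\Delta$ whose generated environment $\xi_*$ satisfies
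$$I=\oint\langle\log f(\xi_*),dx_*\rangle<0,$$
where $\oint$ is the integral over one period.

\begin{lemma}\label{lem:loop}
Let $\phi$ be regular. Assume that $f$ is not constant and that $\log\phi$ is not the gradient of a $1$-homogeneous function on $(0,\infty)^N$. Then some $x_*$ and $\pi_0$ form a contracting loop either for $\eps=0$ or for all small $\eps>0$.
\end{lemma}

\begin{proof}
If $\langle\log f,dx\rangle$ has a nonzero integral around a closed polygon in $\Delta$, orient the polygon suitably and take $\eps=0$. Otherwise this form equals $d\chi$ on $\Delta$. Extend $\chi$ by $1$-homogeneity. Then $\nabla\chi=\log f+k\mathbf 1$ for a $0$-homogeneous function $k$ that is Lipschitz on $\Delta$. With $\chi_0=-k-\log g$, we get $\log\sigma=\nabla\chi+\chi_0\mathbf 1$ on $\Delta$. If $\chi_0$ were constant on $\Delta$, then $\log\phi$ would be the gradient of $\chi+\sum_ix_i\log(x_i/|x|)+\chi_0|x|$. So $\chi_0$ is not constant.

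Choose $x_*$ of period $3$, constant on $[1,3]$, along which both $\chi_0$ and some $f_j$ vary. Since $\langle\mathbf 1,dx_*\rangle=0$ and $\oint d\chi(\xi_*)=0$, we have
$$I=-\eps\oint\langle\nabla\chi(\xi_*),dY[\xi_*]\rangle .$$
Change variables to the arrival time $r$ in each term of $dY$, and use \eqref{eq:der}. Regarding $g$ and $k$ as functions of time along $\xi_*$, we obtain
\begin{equation}\label{eq:I}
I/\eps=\oint g(r)\big[k(h(r))-k(r)-\log h'(r)\big]\,dr ,
\end{equation}
where $h$ is the passage map of $\pi_0$. As $\eps\to0$, $\xi_*\to x_*$ uniformly. It therefore suffices to make the right side negative in the environment $x_*$.

Take $\pi_0=\big((1,\ell),(j,b+\oint f_j),(1,3-\ell)\big)$, with $\ell\in[0,3]$ and $b$ small of either sign. Put $y(r)=1/f_j(r+\ell)$. Then $h(r)=r+6+by(r)+o(b)$, and $b^{-1}\log h'\to y'$ boundedly and almost everywhere. The right side of \eqref{eq:I} is thus
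$$b\oint g\,(k'y-y')+o(b)=-bA(\ell)+o(b),\qquad A(\ell)=\oint\frac{g(r)\chi_0'(r)}{f_j(r+\ell)}\,dr .$$
The functions $g\chi_0'$ and $1/f_j-1/f_j(0)$, restricted to $[0,1]$, are nonzero. Their correlation is supported in $[-1,1]$. It is nonzero, because its Fourier transform is a product of two nonzero entire functions. Now $A$ is a constant plus the $3$-periodic extension of this correlation. Hence $A(\ell)\ne0$ for some $\ell$, and we give $b$ the sign of $A(\ell)$.
\end{proof}

\subsection{Gradient systems and constant speed ratios}

The two cases excluded from Lemma~\ref{lem:loop} are settled with birth-and-death processes.

\begin{lemma}\label{lem:easy}
Let $\phi$ be regular and of neither type (b) nor type (c). If $f$ is constant, or if $\log\phi$ is the gradient of a $1$-homogeneous function $\psi$, then some subcritical traffic makes $Z$ transient.
\end{lemma}

\begin{proof}
Take one stage per class and $P=0$, so that the drift is $\delta=\lambda-\mu\phi$. It suffices to find a function $V$ with locally Lipschitz gradient on an open subset of $(0,\infty)^N$ such that $\langle\nabla V(z),\delta(z)-z\rangle\le0$ and some set $\{V\le V(z_0)+\epsilon\}$, $\epsilon>0$, is compact. Indeed, start at a large real time $t_0$ from $\lfloor t_0z_0\rfloor$. While $X(t)/t$ is in this set, $V(X(t)/t)$ has drift at most $K/t^2$, and its martingale part has total variance at most $K/t_0$. So with positive probability $X(t)/t$ never leaves the set.

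Suppose that $f=w$ is constant, so that $\phi(x)=wx/g(x)$. As $\phi$ is not of type (b), $\|\phi(\theta)\|<1$ for some positive $\theta\in\Delta$. Take $\mu=1/w$ and $\lambda=(1+\zeta)\theta/g(\theta)$. The load $(1+\zeta)\phi(\theta)$ is subcritical for small $\zeta>0$. Put $z_0=\zeta\theta/g(\theta)$ and $y=z-|z|\theta$. Along the field $\delta(z)-z$, near $z_0$, the derivative of $y$ is $-(1+1/g(z))y$ and that of $|z|$ is $|z_0|-|z|+O(|y|)$. Hence $V=A\sum_iy_i^2+(|z|-|z_0|)^2$ works near $z_0$ for large $A$.

Suppose that $\log\phi=\nabla\psi$. Then $\psi(x)=\langle x,\log\phi(x)\rangle$ extends continuously to $\R_+^N$. As $\phi$ is not of type (c), there are $x$ and a positive $\rho$ with $\|\rho\|<1$ and $\psi(x)<\langle x,\log\rho\rangle$. Take $\lambda=\rho$, $\mu=\mathbf 1$ and
$$V(z)=\psi(z)-\sum_i\int_0^{z_i}\log(\rho_i-y)\,dy,\qquad 0\le z\le\rho .$$
The sign of $\partial_iV=\log\phi_i-\log(\rho_i-z_i)$ is opposite to that of $\delta_i-z_i$. For small $t>0$ we have $V(tx)<0=V(0)$. At any nonzero boundary point of the box, the derivative of $V$ towards the center is $-\infty$. So the minimum of $V$ is not attained on the boundary, which gives the required compact set.
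\end{proof}

\subsection{Synchronization}\label{sec:sync}

Fix a contracting loop. With Section~\ref{sec:disc} in mind, we allow a vector $v\le x_*$ of customers who do not move, and put $m=1-|v|$ and $x^0=v+me_1$. In the present section $v=0$.

Define a $T$-periodic piecewise linear path $x\ge v$ in $\Delta$ as follows. It equals $x^0$ on $[0,1]$. It then visits a prescribed finite set of points, one of which exceeds $v$ in every coordinate. Next it makes $Q$ turns of $x_*$, returns to $x^0$ at a time $T_0-1$, and stays there until time $T$. Let $\xi$ be the environment generated by $x$. From now on, constants $K,c>0$ do not depend on $T$ or on any parameter chosen after $T$.

We realize $x$ by a random route. Put $p=(x-v)/m$ and
$$q_i(s)=\omega s-p_1(s)-\dots-p_i(s),\qquad 0\le i\le N.$$
Here $\omega$ is so large that all slopes of the $q_i$ are at least $1$, and $\omega$ times the period of $x_*$ is irrational. Give a customer a uniform label $u\in[0,1)$. During $[1,T_0-1]$, place it in class $i$ when $(u+q_i(s),u+q_{i-1}(s)]$ contains an integer. During the rest of $[0,T]$, place it in class $1$. It is then in class $i$ with probability $p_i(s)$. It switches from $i$ to $i+1$, modulo $N$, when $u+q_i(s)\in\Z$.

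Let $\pi(u)$ be the route whose job sizes are the integrals of $f_i(\xi)$ over these sojourns, some of which may have length zero. We call $\pi(u)$ a \emph{round}. Its passage map $h_u$ in the environment $\xi$ satisfies $h_u(0)=T$. The labels split into finitely many \emph{label intervals}, on each of which the list of switches is fixed and every switching time is a nonconstant affine function of $u$.

\begin{lemma}\label{lem:mult}
For large $Q$ we have $h_u'(0)\le1/8$ for all $u$ and all $T\ge T_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:der}, $\log h_u'(0)$ is the sum of $\log(f_{i+1}/f_i)(\xi)$ over the switches. Switches outside the $Q$ turns contribute $O(1)$. By \eqref{eq:forget}, replacing $\xi$ by $\xi_*$ during the turns also costs $O(1)$. For each $i$ we then sum a continuous function of irrational period over the points $k-u$, for consecutive integers $k$. By Weyl's equidistribution theorem, uniformly in $u$,
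$$\log h_u'(0)=Q\sum_{i=1}^N\oint\log\frac{f_{i+1}}{f_i}(\xi_*)\,dq_i+o(Q)=\frac{QI}m+o(Q).$$
The last equality is a summation by parts in $i$.
\end{proof}

Fix such a $Q$. Lemma~\ref{lem:mult} contracts delays in a given environment, but the delays also perturb the environment. The next lemma shows that this feedback is of second order, because labels are drawn independently of delays.

Let $R$ be large and put $\txi=X/R$. Consider a group of customers who are all in class $1$ at time $-1$. Their current jobs are due to end at known times $a_k$, after which they follow rounds with fresh independent labels. Let $RG(s)$ be the class totals of the group. For a small $d>0$, we make three assumptions.
\begin{itemize}
\item[(A1)] The size of the group is within $d^2R$ of $mR$. All $|a_k|\le d$, and the average of the $a_k$ lies in $[-d^2,d^2]$.
\item[(A2)] $\txi\in\K$ on $[-1-H,-1]$, and $B:=\int_{-1-H}^{-1}|\txi-\xi|\le\vartheta d$. If $\eps=0$, this is void and $B=0$.
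\item[(A3)] Up to time $T-1/2$, or up to the exit of $\txi$ from $\K$ if this is earlier, the job sizes in the group have errors at most $d^2$, and
$$|\txi-v-G-\eps Y[\txi]|\le d^2 .$$
\end{itemize}

\begin{lemma}\label{lem:round}
There are $K,d_0,\vartheta>0$ with the following property. For $T$ large and then $d$ small, outside an event of probability $O(1/R)$, assumptions (A1)--(A3) imply:
\begin{itemize}
\item[(i)] $|\txi-\xi|\le Kd$ on $[-1,T-1/2]$, and $\int_{-1}^{T_0}|\txi-\xi|\le K(B+d^2)$.
\item[(ii)] The rounds of the group are due to end, on average, at a time $T+\bar a$ with $|\bar a|\le K(B+d^2)$.
\item[(iii)] Any customer who starts a round at a time $a\in[-d_0,d_0]$, with size errors at most $d^2$, ends it within $|a|/6+d/5$ of $T+\bar a$.
\item[(iv)] With $T+\bar a$ as the new origin, (A2) holds with $\vartheta d/2$ in place of $\vartheta d$.
\end{itemize}
\end{lemma}

\begin{proof}
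First let the group move in the environment $\xi$ with exact sizes, and call its class totals $RG^0$. Since $\xi$ is Lipschitz, \eqref{eq:der} shows that on a label interval $U$ the switching times of a customer starting at $a$ are
$$s_l(u,a)=s_l(u,0)+M_l(u)a+O(a^2),$$
with $M_l$ Lipschitz. Recall that $s_l(\cdot,0)$ is affine and nonconstant. For $|a|\le d$ this has two consequences.

First, $s_l(u,a)$ falls in a given interval of length $\ell$ with probability at most $K(\ell+d^2)$. Second, let $s$ be farther than $Kd$ from the endpoints of $s_l(U,0)$. Then the measure of $\{u\in U:s_l(u,a)\le s\}$ is an affine function of $a$, with bounded slope, up to $O(d^2)$. This is because $M_l$ varies by $O(d)$ over the labels for which the inequality depends on $a$.

By (A1), the linear terms average to $O(d^2)$ over the group. The empirical distribution functions of the switching times are uniformly within $d^2$ of their means, except with probability $O(1/R)$. This follows from Chebyshev's inequality on a finite grid and monotonicity. Therefore
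$$|v+G^0(s)-x(s)|\le Kd^2+Kd\,1_E(s),$$
where the set $E$ has measure at most $Kd$.

Now put $D=|\txi-\xi|$, and work up to the exit of $\txi$ from $\K$. Suppose that a customer is at time $s$ in different classes in the two motions. Apply \eqref{eq:lip} to the environment equal to $\txi$ before $s$ and to $\xi$ afterwards. It shows that one of the customer's times $s_l(u,a)$ is within $K(d^2+\int_{-1}^sD)$ of $s$. Hence $|G-G^0|(s)\le K(d^2+\int_{-1}^sD)$. Together with (A3) and \eqref{eq:Y}, this gives
$$D(s)\le K\Big(B+d^2+\int_{-1}^sD\Big)+Kd\,1_E(s).$$
Gronwall's lemma yields (i) on $[-1,T_0]$. In particular, $\txi$ does not leave $\K$ there.

After $T_0$, every customer in (iii) is in its last job, which has class $1$ and speed $1$. It therefore ends at
$$T+h_u'(0)a+O(a^2+B+d^2).$$
Averaging over the group, using independence of the labels and Chebyshev's inequality, gives (ii). Lemma~\ref{lem:mult} then gives (iii), for small $d_0$ and $\vartheta$.

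On $[T_0,T-1/2]$, both $\txi$ and $\xi(\cdot-\bar a)$ solve $y=x^0+\eps Y[y]$ up to an error $2d^2$. By \eqref{eq:forget},
$$|\txi(s)-\xi(s-\bar a)|\le4d^2+Kd\,2^{-(s-T_0)/H}.$$
This completes (i). It also gives (iv), for $T$ large and $d$ small.
\end{proof}

New customers arrive at arbitrary times and have to be steered towards the group. The next lemma is an elementary version of the contraction property of minimal actions on the circle; see \cite{gh}.

\begin{lemma}\label{lem:arc}
Let $\xi$ be any $T$-periodic environment such that $f(\xi)$ is not almost everywhere invariant under any shift in $(0,T)$. Then every proper closed arc of $\R/T\Z$ can be mapped into any given open arc by the passage map of some route.
\end{lemma}

\begin{proof}
A class-$1$ job acts as a rotation, and a class-$j$ job as a rotation in the coordinate $\int f_j(\xi)$. Let $\ell$ be the infimum of the lengths of the images of the arc, and suppose that $\ell>0$. For some $j$, the continuous function $r\mapsto\int_r^{r+\ell}f_j(\xi)$ is not constant. So there are arcs $A,A'$ of lengths $\ell+\epsilon$ and $\ell-\epsilon$ with $\int_Af_j(\xi)<\int_{A'}f_j(\xi)$. A class-$1$ job moves some image into $A$, and a class-$j$ job then moves it into $A'$. This contradicts the definition of $\ell$. Hence $\ell=0$, and a final rotation completes the proof.
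\end{proof}

Our environment satisfies this hypothesis for large $T$. Otherwise $f(\xi)$ would have a period at most $T/2$ and would take all its values on $[T/2,T]$. By \eqref{eq:forget} it is nearly constant there, so $h_u'(0)$ would be near $1$, contrary to Lemma~\ref{lem:mult}.

Fix $T$ large. Choose routes $\pi_1$ and $\pi_2$, called \emph{words}, that map the complements of $(T/8,3T/8)$ and of $(5T/8,7T/8)$, respectively, into $(-d_0/2,d_0/2)$. Every starting time is sent into this arc by at least one word, and times near $0$ are sent there by both.

\subsection{Instability conditions}

Together with Lemmas~\ref{lem:loop} and~\ref{lem:easy}, the next result completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:trans}
If $\phi$ is regular, is not of type (a), and satisfies the conclusion of Lemma~\ref{lem:loop}, then some subcritical traffic makes $Z$ transient.
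\end{proposition}

\begin{proof}
Constants $K',c'>0$ may depend on $T$ and the words. They do not depend on the remaining parameters $d,\eta,\eta_1,L,\kappa,\iota,\nu$, which are chosen in this order. The parameters $L$ and $\nu$ are large, the others are small, and $\eta=d^2$.

\smallskip
\emph{Step 1: wasted capacity.} Suppose that $\langle n,\phi\rangle\equiv1$ for some $n\in\NN$. Then $\phi(e_j)=e_j/n_j\in\C$ for all $j$, so $\C$ is a simplex and $\phi$ is of type (a). This is excluded. By compactness of $\NN$, there is then a finite subset of $\Delta$ on which $\min\langle n,\phi\rangle\le1-c$ for every $n\in\NN$. Take $\eps$ small enough for a margin to survive the addition of $\eps Y$, and for the transit load to have $\|\cdot\|\le1/4$. Carry out the construction of Section~\ref{sec:sync} with $x$ visiting this set.

A \emph{cycle} runs from time $-1$ to time $T+\bar a-1$, after which the origin is moved to $T+\bar a$. If Lemma~\ref{lem:round}(i) holds, the cycle lasts between $c'R$ and $K'R$ units of real time, and
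\begin{equation}\label{eq:waste}
\int_{\rm cycle}\big(1-\langle n,\phi(X)\rangle\big)\,dt\ge c'R\qquad\text{for all }n\in\NN .
\end{equation}
Fix $\zeta\in(0,1/2)$ so small that $\zeta$ times the real duration is at most half the right side.

\smallskip
\emph{Step 2: the traffic.} Transit sessions arrive at rate $\eps$ and follow $\pi_0$. Main sessions arrive at rate $\lambda$. They follow $L$ independent words, each equal to $\pi_1$ or $\pi_2$ with probability $1/2$, and then an endless sequence of independent rounds.

Round the labels to a fine grid within each label interval. Replace each job of size $b$ by $\lceil\nu b\rceil$ exponential phases of mean $1/\nu$, with rounding errors at most $\iota$. Finally, kill every session at rate $\kappa$ per unit of work received. This gives a traffic with finitely many stages.

A main session has mean total work $1/\kappa$. Choose $\lambda$ so that $\|\rho\|=1-\zeta$; then $\lambda\le K\kappa$. Pick $n\in\NN$ with $\langle n,\rho\rangle=1-\zeta$. Let $W$ be the expected remaining work of the customers present, with class-$i$ work weighted by $n_i$. Its drift in real time is $1-\zeta-\langle n,\phi(X)\rangle$.

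\smallskip
\emph{Step 3: classification of customers.} The group of Lemma~\ref{lem:round} will be called the \emph{cohort}, and $R$ is its size at the start of the cycle. Due times are computed by counting $1/\nu$ for each remaining phase.

A customer becomes \emph{faulty}, for good, if the work it has received since the start of the cycle differs by more than $\iota$ from $1/\nu$ times the number of phases it has completed since then. In its own work clock, each customer completes phases according to an independent Poisson process. For large $\nu$, a fault therefore has probability at most $\iota$ per customer and cycle. For the other customers, sizes and due times have errors $O(\iota)$, which are absorbed below.

When a customer is about to draw a word, call \emph{right} one of the words that send the present time, relative to the current origin, into $(-d_0/2,d_0/2)$. Call the other one wrong. Customers who draw $L$ wrong words are also declared faulty. Give weight $1$ to faulty customers, weight $2^{l-L}$ to other main customers who have drawn $l\ge0$ words, all wrong, and weight $0$ to the rest. Let $F$ be the total weight. Drawing a word preserves its conditional mean.

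Non-faulty main customers outside the cohort are \emph{young}. As long as Lemma~\ref{lem:round} applies in each cycle, \eqref{eq:lip} shows that the passage map of a word is perturbed by at most $K'd<d_0/2$. After one right word, a young customer thus ends each word within $d_0$ of an origin. By Lemma~\ref{lem:round}(iii), its $L$th round is due within $d/2$ of an origin, and we then admit it to the cohort. So customers stay young for at most $K'L$ cycles.

\smallskip
\emph{Step 4: induction over cycles.} Assume that the earlier cycles went as described here, and that the present one starts with (A1), (A2) and
\begin{equation}\label{eq:F}
F\le\eta_1\kappa W .
\end{equation}
Rounds have bounded size and positive mean work in every class, so
\begin{equation}\label{eq:W}
c'R\le\kappa W\le K'R .
\end{equation}
Stop the process if $X/R$ leaves $\K$. The rates are bounded and the cycle takes real time at most $K'R$. By the inequalities of Doob and Chebyshev, each quantity used below stays within any prescribed multiple of $R$ of its compensator or mean, except with conditional probability $O(1/R)$. The constant in this bound may depend on all parameters.

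Weight is removed by killing at rate at least $c\kappa F$. It is created by arrivals and by faults. Hence $F$ increases by at most $K'(\kappa2^{-L}+\iota)R$ during the cycle, and its final value satisfies
\begin{equation}\label{eq:Frec}
F^+\le(1-c\kappa)F+K'(\kappa2^{-L}+\iota)R .
\end{equation}

Replace cohort members who are killed or become faulty by fictitious customers, who finish the round and are not counted in $X$. The discrepancy $R(\txi-v-G-\eps Y[\txi])$ then has four sources:
\begin{itemize}
\item faulty customers, at most $K'\eta_1R$ by \eqref{eq:F} and \eqref{eq:W};
\item young customers, at most $K'2^{K'L}\kappa R$, since $R$ changes by less than a factor $2$ per cycle;
\item cohort or transit customers who were recently killed or became faulty, at most $K'(\kappa+\iota)R$;
\item fluctuations of transit arrivals and sizes, at most $K'\iota R$, by \eqref{eq:lip} and $dt=Rg(\txi)\,ds$.
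\end{itemize}
Our order of choices makes the sum at most $\eta R$. So (A3) holds, Lemma~\ref{lem:round} applies, and the process is not stopped.

At most $\eta R$ customers enter or leave the cohort. By parts (ii)--(iv) of the lemma, (A1) and (A2) hold for the new cohort and the new origin. By \eqref{eq:waste} and the choice of $\zeta$,
\begin{equation}\label{eq:grow}
W^+\ge W+c'R .
\end{equation}
Finally, \eqref{eq:W}, \eqref{eq:Frec} and $W^+\ge W$ restore \eqref{eq:F}, provided that $2^{-L}+\iota/\kappa$ is a sufficiently small multiple of $\eta_1$.

\smallskip
\emph{Step 5: conclusion.} Start with $R_0$ cohort members who each have $\lceil\nu\rceil$ phases left in the last job of a round. Add the transit customers that a regular arrival stream would have left in the fictitious past environment $R_0\xi$. Then (A1) and (A2) hold, and $F=0$.

While the induction continues, \eqref{eq:W} and \eqref{eq:grow} show that $W$, and hence $R$, grows geometrically. The failure probabilities therefore sum to $O(1/R_0)$. For large $R_0$ the induction continues forever with positive probability, and then $Z$ never reaches $0$.
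\end{proof}

\section{Discontinuous allocations}\label{sec:disc}

In a wired network a class may receive a rate bounded away from zero, however few customers it has. Its speed is then unbounded, and the drift is discontinuous at the boundary. Moreover, some links may be idle only when certain classes are empty, so the oscillation has to reach the boundary.

\begin{theorem}\label{thm:disc}
Assume that $\C$ is not a simplex, that $\phi$ is locally Lipschitz on $(0,\infty)^N$, and that for some $c>0$
\begin{equation}\label{eq:starve}
\sigma_i(x)\ge c/|x|\qquad\text{whenever }x_i>0 .
\end{equation}
If the form $\langle\log f,dx\rangle$ is not exact on the interior of $\Delta$, then some subcritical traffic makes $Z$ transient. Consequently, if $\phi$ is universally stable, there is a $1$-homogeneous $C^1$ function $\psi$ such that $\phi(x)$ is a scalar multiple of $e^{\nabla\psi(x)}$ for every $x\in(0,\infty)^N$.
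\end{theorem}

The difficulty is that the first customers to enter an empty class race ahead and are lost to the cohort. We limit these losses by running rounds on ever shorter time scales. This makes the delays arbitrarily small in bounded time, even in the presence of a fixed small proportion of unsynchronized customers.

\begin{proof}
The last assertion follows from the first, with $\psi=\chi+\sum_ix_i\log(x_i/|x|)$ and $\chi$ as in Lemma~\ref{lem:loop}.

By hypothesis there is a contracting loop with $\eps=0$ in the interior of $\Delta$. Take $v=\beta(e_2+\dots+e_N)$ with $\beta>0$, $v\le x_*$ and $|v|\le1/5$. Construct $x=\xi$ as in Section~\ref{sec:sync}, in the interior of $\Delta$, and let $\K\subset(0,\infty)^N$ be a compact neighborhood of its range. Lemmas~\ref{lem:mult}--\ref{lem:arc} use $\phi$ only on $\K$, so they remain valid.

A round of \emph{scale} $\tau$ has all its sizes multiplied by $\tau$. Since $\eps=0$, Lemma~\ref{lem:round} applies to it with all times multiplied by $\tau$ and with the same $d$. It turns delays of at most $d\tau$ into delays of at most $d\tau/2$, as required for a round of scale $\tau/2$.

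We keep the parameters of Proposition~\ref{prop:trans} and add two. A small power of two $\tau_0$ is chosen right after $d$, and now $\eta=d^2\tau_0$. A large integer $J$ is chosen right after $\kappa$, and $o(1)$ refers to $J\to\infty$.

\smallskip
\emph{Step 1: blocks.} Main sessions now repeat independent \emph{blocks} instead of rounds. At the start of a block a customer joins team $1$ or team $2$, with an assigned class $j\ge2$, each combination having probability $\beta$. Otherwise it joins no team. A team member \emph{on duty} performs one long job in its assigned class, so the team on duty supplies the vector $v$. All other customers are \emph{free}. A block is planned in three parts.
\begin{itemize}
\item \emph{Opening.} Team $1$ goes on duty. The free customers perform a class-$1$ job of size $2$, and then rounds of scales $1,1/2,\dots,2\tau_0$.
\item \emph{Relays} of scales $\tau=\tau_0,\tau_0/2,\dots,2^{-J}\tau_0$. In a relay, the free customers perform rounds of scales $\tau,\tau/2,\dots,2^{-J}\tau$ and then stay in class $1$ for a time $3\tau$. At time $\tau$ into this pause, the team on duty returns to class $1$. At time $2\tau$ the other team goes on duty, except in the last relay.
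\item \emph{Tour.} Everybody performs jobs of size $\tau_0$ in the classes $2,\dots,N,1$.
\end{itemize}
The size of a duty job is the integral of $f_j$ along the planned environment. A block has total size at most $K'$, and the relays last at most $K'\tau_0$, whatever $J$ is.

A cycle now starts halfway through the last job of the tour. In place of (A1) and (A2), we assume inductively that the remaining sizes in the cohort then differ by $o(1)$. In Steps 2--4 we also assume that customers outside the cohort, fictitious members and fluctuations of the team sizes amount to at most $\eta R$. This is verified in Step 5.

\smallskip
\emph{Step 2: the cohort.} Suppose that some customers have remaining sizes at most $\epsilon$. By \eqref{eq:starve}, they all finish within real time $K\epsilon R$. As $\C$ is bounded, for any $\epsilon'>0$,
\begin{equation}\label{eq:move}
\text{at most $K(\epsilon/\epsilon')R$ of them get more than $\epsilon'$ of further work meanwhile.}
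\end{equation}
Whenever we use \eqref{eq:move}, we declare these customers faulty.

By \eqref{eq:move}, team $1$ goes on duty with work errors $o(1)$ and losses $o(1)R$. Apply Lemma~\ref{lem:round} to the opening rounds, with $\sqrt\eta$ in place of $d$. The shifts of the origin and the integrated errors in the environment add up to at most $K'\eta$. So the following statement holds at the first relay, with $a_0=0$.

\begin{itemize}
\item[$(*)$] At the start of the relay of scale $\tau$, the free customers satisfy (A1) at scale $\tau$. For some $|a_0|\le d\tau/4$, each member on duty in class $j$ has its planned remaining work plus $a_0f_j(x^0)$, up to $K'd^2\tau$.
\end{itemize}

Assume $(*)$. After the rounds of the relay, the free customers have delays at most $2^{-J}d\tau$. By Lemma~\ref{lem:round}(i) and (ii), the work errors of the team change by at most $K'd^2\tau$. During the pause, the environment is $x^0+O(d^2)$ until the first member finishes its duty. At that moment every member has at most $K'd^2\tau$ left. By \eqref{eq:starve}, they all return to class $1$ with delay $a_0+O(d^2\tau)$. Here we use that class $1$ holds most customers, so $\sigma_1\le K/R$.

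While the whole cohort is in class $1$, its delays in virtual time do not change. The other team consists of customers who were free. By \eqref{eq:move}, it goes on duty with work errors at most $d^2\tau$ and losses at most $K2^{-J}R/d$.

The new set of free customers has average delay
$$a_1=(|v|/m)\,a_0+O(d^2\tau),\qquad |v|/m\le1/4 .$$
Shift the origin by $a_1$. The delays of the free customers are then at most $|a_0|+O(d^2\tau)\le d\tau/2$. The new team has offset $-a_1$, and $|a_1|\le d\tau/8$. Its other work errors date only from its entry, so the constant in $(*)$ does not grow. This proves $(*)$ at scale $\tau/2$.

The relays lose at most $K(J+1)2^{-J}R/d=o(1)R$ members in total. After the last one, the whole cohort is in class $1$ with delays $o(1)$. Apply \eqref{eq:move} with $\epsilon'=\sqrt\epsilon$ to each of the $N$ moves of the tour. The remaining sizes still differ by $o(1)$, and the losses are $o(1)R$. These bounds do not depend on the spread at the start of the cycle, so the inductive assumption is restored. The cycle lasts between $c'R$ and $K'R$ units of real time.

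\smallskip
\emph{Step 3: wasted capacity.} Let $c_j=\max_{\gamma\in\C}\gamma_j$. Since $\C$ is not a simplex, every $n\in\NN$ has a coordinate with $n_jc_j<1$. By compactness, we can require $n_jc_j\le1-c$.

Consider the part of the tour during which the whole cohort is in this class $j$. It lasts at least $c\tau_0R$ units of real time. During it, the other customers receive at most $2\tau_0\eta R$ work in class $j$. Their routes contain a class-$j$ job of planned size at least $\tau_0$ in every stretch of planned size $K'$; for words this is arranged in Step 4. In each class, their total work and $1/\nu$ times their number of completed phases differ by a martingale, which is negligible as before. So they complete at most $K\eta R$ such stretches, and receive at most $K'\eta R$ work in all classes together. Thus
$$\int_{\rm cycle}\big(1-\langle n,\phi(X)\rangle\big)\,dt\ge(c-K'd^2)\tau_0R .$$
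For small $d$, this is \eqref{eq:waste} with $c'\tau_0$ in place of $c'$. We choose $\zeta$ accordingly.

\smallskip
\emph{Step 4: new customers.} Let $\xi_\infty$ be the environment of period $2T+2$ formed by rounds of all scales $1,1/2,\dots$, followed by two time units at $x^0$. The function $f(\xi_\infty)$ has exactly one essential discontinuity per period. So Lemma~\ref{lem:arc} provides two words for $\xi_\infty$, as before. We fix them before choosing $d$.

Cut each job of these words into pieces of size about $\sqrt{\tau_0}$. After each piece, insert a \emph{barrier} job of size $K'\tau_0$ in every class. The relays, the tour and the entry of team $1$ can be divided into at most $N+2$ periods, in each of which some class gives every customer only $O(\tau_0)$ work. For the relays this is class $1$. In the tour it is class $j$, from the last entry of a cohort member into $j$ until the last exit. With $K'$ large, a non-faulty customer cannot cross a whole barrier of that class in such a period. It therefore gains only $O(\sqrt{\tau_0})$ work in these periods together.

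Remove these periods from the time axis. In the remaining time the environment lies in $\K$, so the barriers delay a word by $O(\sqrt{\tau_0})$ in total. This environment agrees with $\xi_\infty$ up to shifts and integrated errors of size $O(\tau_0)$ per cycle. Apply \eqref{eq:lip} to the original jobs of the word. Its passage map changes by $O(\sqrt{\tau_0})<d_0/2$.

After its $L$ words, a customer joins no team and performs the rest of a block, starting from the round of scale $1$. If it has drawn a right word and is not faulty, its initial delay is at most $d_0$. By Lemma~\ref{lem:round}(iii), each opening round replaces the ratio $y$ of its absolute delay to the current scale by at most $y/3+d/2$. For small $\tau_0$ this ratio is at most $d$ at the first relay, where we admit the customer to the cohort.

\smallskip
\emph{Step 5: conclusion.} We repeat Steps 4 and 5 of the proof of Proposition~\ref{prop:trans}, without transit customers. The bounds \eqref{eq:W} hold uniformly in $J$. Customers stay young for at most $K'L$ cycles. In \eqref{eq:Frec}, the factor $1-c\kappa$ is supplied by the round of scale $1$, and the losses of Step 2 add a term $o(1)R$. This term is harmless because $J$ is chosen after $\kappa$.

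Hence the bound $\eta R$ assumed above and \eqref{eq:F} persist, and \eqref{eq:grow} holds with $c'\tau_0$ in place of $c'$, except with probability $O(1/R)$ per cycle. Start with $R_0$ customers in one stage, halfway through the last job of the tour. For large $R_0$, the process never reaches $0$ with positive probability.
\end{proof}

\section{Examples}\label{sec:ex}

For $0<\alpha<\infty$ and positive weights $w$, the weighted $\alpha$-fair allocation maximizes $\sum_iw_ix_i^\alpha\gamma_i^{1-\alpha}/(1-\alpha)$ over $\gamma\in\C$. For $\alpha=1$ it maximizes $\sum_iw_ix_i\log\gamma_i$.

\subsection{Smooth capacity sets}

\begin{corollary}
Let $\C=\{\gamma\ge0:\Gamma(\gamma)\le1\}$, where $\Gamma$ is convex, $1$-homogeneous and nonlinear on $\R_+^N$, and is $C^2$ with positive partial derivatives on a neighborhood of $\R_+^N\setminus\{0\}$. For $0<\alpha<\infty$, the weighted $\alpha$-fair allocation is universally stable if and only if $\alpha=1$ and the weights are equal. Weighted max-min fairness is universally stable for all weights.
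\end{corollary}

\begin{proof}
For $x\in\Delta$, the equation $\alpha u+\log\nabla\Gamma(xe^u)=\log w$ has a solution by Brouwer's theorem. The optimality conditions give $\phi=xe^u/\Gamma(xe^u)$, which also shows that $u$ is unique. The Jacobian in $u$ is
$$\alpha\,\mathrm{Id}+\mathrm{diag}(1/\nabla\Gamma)\,D^2\Gamma\,\mathrm{diag}(xe^u),$$
whose eigenvalues are at least $\alpha$. So $u$ is $C^1$ in $x$, and $\phi$ is regular.

Type (a) is excluded. The values of $\phi$ cover $\{\Gamma=1\}$, where the direction of $\nabla\Gamma$ is not constant. Since $\sigma$ is proportional to $(w/\nabla\Gamma)^{1/\alpha}$, type (b) is excluded too. Type (c) means that $\sigma$ is proportional to $1/\nabla\Gamma$, that is, $(\nabla\Gamma)^{1-\alpha}$ is proportional to $w$. This holds exactly when $\alpha=1$ and the weights are equal. Finally, weighted max-min fairness on $\C$ is $wx/\Gamma(wx)$, which is of type (b).
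\end{proof}

\subsection{Wired networks}

A wired network has $\C=\{\gamma\ge0:A\gamma\le C\}$, where the link capacities $C_l$ are positive and $A$ is a $0$--$1$ matrix with no zero column.

\begin{corollary}\label{cor:wired}
On any wired network and for any $0<\alpha<\infty$, the unweighted $\alpha$-fair allocation is universally stable if it coincides with proportional fairness. Otherwise some subcritical traffic makes $Z$ transient.
\end{corollary}

\begin{proof}
Sufficiency was shown in the proof of Theorem~\ref{thm:main}, without using regularity. If $\C$ is a simplex, the network reduces to one link and the two allocations coincide. Assume that $\C$ is not a simplex.

The optimality conditions say that $1/\sigma=y(p):=(A^\top p)^{1/\alpha}$ on the nonempty classes, for prices $p\ge0$ carried by saturated links. A saturated link $l$ serves some class at rate at least $C_l/N$, so $p_l\le(N|x|/C_l)^\alpha$. This gives \eqref{eq:starve}. Strong concavity of the objective makes $\phi$ locally Lipschitz on $(0,\infty)^N$. By Theorem~\ref{thm:disc}, it remains to show that exactness of $\langle\log f,dx\rangle$ implies proportional fairness.

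Fix a positive $x$ with prices $p$, and let $\mathcal F$ be the face of $\C$ on which the links with $p_l>0$ are saturated. For positive $\gamma\in\mathcal F$ and prices $p'$ with the same support as $p$, we have $\phi(\gamma y(p'))=\gamma$. In the variables $(\gamma,p')$, our form differs from $\langle\gamma,dy\rangle/\langle\gamma,y\rangle$ by an exact form. Integrating around rectangles shows that $\langle\gamma,y(p')\rangle/\langle\gamma',y(p')\rangle$ does not depend on $p'$, for positive $\gamma,\gamma'\in\mathcal F$.

Let $p'$ tend to the unit vector of a priced link $l$. Then $y(p')$ tends to the $l$th row of $A$, so this ratio equals $1$. Thus $x/\phi(x)=y(p)$ is orthogonal to the face $\mathcal F$. There are finitely many faces, so along any segment the derivative of $\phi$ is almost everywhere parallel to the current face $\mathcal F$. Hence $\langle x,d\log\phi\rangle=0$, and $\psi=\langle x,\log\phi\rangle$ has gradient $\log\phi$.

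Let $\gamma\in\C$ be positive, and suppose that $V(x)=\psi(x)-\langle x,\log\gamma\rangle$ is negative somewhere. By \eqref{eq:starve}, $V$ is bounded on the interior of $\Delta$. For small $\epsilon>0$, a minimizer $x$ of $V-\epsilon\sum_i\log x_i$ on this set satisfies
$$\log(\phi_i(x)/\gamma_i)-\epsilon/x_i=V(x)-N\epsilon\le-c ,$$
with $c>0$ independent of $\epsilon$. So $\phi_i(x)\le e^{-c/2}\gamma_i$ whenever $x_i\ge2\epsilon/c$. For small $\epsilon$ this contradicts the inequality
$$\sum_i(x_i/\gamma_i)^\alpha(\gamma_i-\phi_i(x))\le0,$$
which follows from concavity and optimality, as in \cite{bm}. Therefore $\phi$ is proportionally fair on $(0,\infty)^N$. This extends to the boundary, because for both allocations $\phi_i$ is continuous where $x_i>0$ \cite[Appendix]{kw}.
\end{proof}

\begin{example}
Take two links of unit capacity. Classes $1$ and $2$ use one link each, and class $3$ uses both. At $x=\mathbf 1$ the unweighted $\alpha$-fair rate of class $3$ is $1/(1+2^{1/\alpha})$. By Corollary~\ref{cor:wired}, for every $\alpha\ne1$ this network is transient under some subcritical traffic.

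The same holds for max-min fairness. In the interior it is given by $\phi_3=x_3/(x_3+\max(x_1,x_2))$ and $\phi_1=\phi_2=1-\phi_3$. Where $x_1>x_2$, the form in Theorem~\ref{thm:disc} is $\log(x_1/x_2)\,dx_2$, which is not closed.
\end{example}

\section{Conclusions}\label{sec:concl}

For regular $0$-homogeneous allocations, the load condition guarantees stability under all Markovian session traffic in exactly three cases. For allocations that are singular at the boundary, Theorem~\ref{thm:disc} is only a necessary condition. It settles unweighted $\alpha$-fairness with $\alpha<\infty$ on wired networks, but we have not proved the full classification in that generality.

The unstable traffics constructed here have many stages and a load close to capacity. It remains open how few stages suffice, and how much capacity a given allocation can lose.

\begin{thebibliography}{99}

\bibitem{bm} T. Bonald and L. Massouli\'e. Impact of fairness on Internet performance. \emph{Proc. ACM Sigmetrics} (2001), 82--91.

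\bibitem{bp} T. Bonald and A. Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Syst.} 44 (2003), 69--100.

\bibitem{br} M. Bramson. Network stability under max-min fair bandwidth sharing. \emph{Ann. Appl. Probab.} 20 (2010), 1126--1176.

\bibitem{bdw} M. Bramson, B. D'Auria and N. Walton. Stability and instability of the MaxWeight policy. \emph{Math. Oper. Res.} 46 (2021); arXiv:1909.10825.

\bibitem{da} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5 (1995), 49--77.

\bibitem{gh} \'E. Ghys. Groups acting on the circle. \emph{Enseign. Math.} 47 (2001), 329--407.

\bibitem{js} M. Jonckheere and S. Shneer. Stability of multi-dimensional birth-and-death processes with state-dependent $0$-homogeneous jumps. \emph{Adv. Appl. Probab.} 46 (2014), 59--75; arXiv:0910.5851.

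\bibitem{kw} F. P. Kelly and R. J. Williams. Fluid model for a network operating under a fair bandwidth-sharing policy. \emph{Ann. Appl. Probab.} 14 (2004), 1055--1083.

\bibitem{ku} Y. Kuramoto. \emph{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.

\bibitem{lk} S. H. Lu and P. R. Kumar. Distributed scheduling based on due dates and buffer priorities. \emph{IEEE Trans. Automat. Control} 36 (1991), 1406--1416.

\bibitem{ma} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.} 17 (2007), 809--839.

\bibitem{mw} J. Mo and J. Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Trans. Netw.} 8 (2000), 556--567.

\bibitem{pa} F. Paganini, A. Tang, A. Ferragut and L. Andrew. Network stability under alpha fair bandwidth allocation with general file size distribution. \emph{IEEE Trans. Automat. Control} 57 (2012), 579--591.

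\bibitem{ro} P. Robert. \emph{Stochastic Networks and Queues}. Springer, 2003.

\bibitem{rs} A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Probl. Inf. Transm.} 28 (1992), 199--220.

\bibitem{wa} N. S. Walton. Insensitive, maximum stable allocations converge to proportional fairness. \emph{Queueing Syst.} 68 (2011), 51--60.

\end{thebibliography}

\end{document}
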